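# Low-Rank Bayesian Covariance Regression Saturates at Three Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent factor models with Gaussian process loadings are a standard way of letting a large covariance matrix vary with predictors. Fox and Dunson (2015) proposed such a prior and left open how fast its posterior converges, particularly when the dimension $p$ grows with the sample size $n$. The difficulty is that a smooth low-rank covariance function need not have smooth loadings. We study the question under assumptions on the covariance alone, allowing eigenvalues to cross and the rank to drop. With a hyperprior on the bandwidth and the dictionary size, the posterior attains the minimax rate, up to logarithms, at every smoothness $\alpha$ when there is one predictor. With $q\ge2$ predictors it does so for $\alpha\le3$, and this threshold is exact: there are quadratic polynomial covariance functions at which the posterior contracts at rate $n^{-3/(6+q)}$, up to logarithms, and no faster. Both statements follow from a sharp approximation theorem. In two or more variables, products $\Lambda\Lambda'$ of band-limited matrix functions approximate smooth positive semidefinite matrix functions in mean square to order exactly three. A modification of the prior restores the minimax rate at every smoothness.

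**Keywords:** covariance regression, Gaussian process, latent factor model, posterior contraction, sum of squares, Wishart process

## 1. Introduction

Correlations among many responses often change with the conditions under which they are recorded. Regional influenza rates, for example, move together more strongly in some seasons than in others, and one may also wish to relate their dependence to temperature or humidity. Covariance regression addresses such problems by modeling $\Sigma(x)=\mathrm{cov}(y\mid x)$ for a response $y\in\mathbb R^p$ and a predictor $x\in\mathbb R^q$.

For large $p$, Fox and Dunson (2015) write $\Sigma(x)=\Lambda(x)\Lambda(x)'+\Sigma_0$, where $\Sigma_0$ is diagonal and the $p\times k$ loadings $\Lambda(x)$ are combinations of a dictionary of Gaussian processes. Their prior is a low-rank relative of the Wishart process (Gelfand et al., 2004; Wilson and Ghahramani, 2011). Variants have been developed by Durante et al. (2014) and Heaukulani and van der Wilk (2019). Fox and Dunson study the support of the prior, and close by asking for posterior convergence rates, including rates for growing $p$.

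Rates for a constant covariance matrix with factor structure are given by Pati et al. (2014). For a varying covariance, Lan et al. (2020) bound contraction through the concentration function of a Gaussian process prior on the Cholesky factor. Hardcastle et al. (2026) obtain the univariate nonparametric rate for a spline model, with $p$ fixed and the true loadings assumed smooth. These analyses work with a given factorization of the truth. Loadings, however, are not identified, and their smoothness does not follow from that of $\Lambda\Lambda'$. Korobenko and Sawyer (2021) give smooth positive semidefinite matrix functions that have no factorization with Hölder continuous first derivatives.

We therefore assume only that the low-rank part of the true covariance is smooth, and establish the following.

1. *Adaptive minimax contraction with growing $p$*, if $q=1$ or $\alpha\le3$ (Theorem 2).
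2. *Saturation beyond three derivatives* if $q\ge2$, however large a fixed number of factors is used, provided $p\ge 3k+3$ (Theorem 3).
3. *The minimax rate for every $\alpha$*, and a low-rank prior attaining it (Theorem 5).

The underlying approximation problem concerns sums of squares. For matrix polynomials on a sphere, Fang and Fawzi (2021) obtain a uniform error of order $N^{-2}$ using squares of degree $N$. Zeiss and Berta (2026) announce that this order is optimal, and Blomenhofer et al. (2026) announce the optimal order $N^{-4}$ for scalar polynomials on a cube. Our lower bound borrows from this literature, and from Korobenko and Sawyer, the device of rescaling a nonnegative form that is not a sum of squares. Uniform bounds do not locate the statistical threshold, because the likelihood responds to mean square error. Our main technical step shows that the obstruction is confined to a set that behaves as if it had codimension two, which raises the order from two to three.

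Section 2 specifies the model and prior, Section 3 states the results, and Section 4 discusses their scope. Proofs are in Appendices A and B.

## 2. Covariance Regression Model and Prior

### 2.1 Model Specification

We observe independent pairs $(X_i,Y_i)$, $i=1,\dots,n$, with $X_i$ uniform on $\mathcal X=[0,1]^q$ and
$$Y_i\mid X_i\sim \mathrm N_p(0,\Sigma^*(X_i)).$$
Write $\|\cdot\|$ for the Frobenius norm and $\mathcal P_{p,r}$ for the positive semidefinite $p\times p$ matrices of rank at most $r$. The Hölder norm $\|\cdot\|_{C^\alpha}$ bounds the derivatives up to order $\lceil\alpha\rceil-1$ and the Hölder seminorms of the highest ones, with exponent $\alpha+1-\lceil\alpha\rceil$.

**Definition 1** *Fix $\alpha>0$, $r\ge1$ and $R\ge1$, and let $1\le L^*\le p$. The class $\mathcal C$ consists of the functions $\Sigma^*(x)=S(x)+\Sigma_0^*$ such that $\Sigma_0^*$ is diagonal with entries in $[1/R,R]$, the function $S:\mathbb R^q\to\mathcal P_{p,r}$ satisfies $\|S\|_{C^\alpha}\le R$, and the ranges of all the $S(x)$ lie in one subspace of dimension $L^*$.*

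The last condition is the $L$-decomposability of Fox and Dunson. It is vacuous when $L^*=p$. We allow $L^*\le p\le n$ to vary with $n$. Constants $c,C>0$ may depend on $q,\alpha,r,R,k$ and the fixed prior hyperparameters, but never on $n$, $p$ or $L^*$. Our loss is the metric defined by
$$d(\Sigma,\Sigma^*)^2=\int_{\mathcal X}\min\{1,\|\Sigma(x)-\Sigma^*(x)\|^2\}\,dx,$$
which for $\Sigma^*\in\mathcal C$ is equivalent to the Hellinger distance.

### 2.2 Prior Specification

For a fixed number of factors $k$, the prior of Fox and Dunson is
$$\Sigma(x)=\Lambda(x)\Lambda(x)'+\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2),\qquad \Lambda(x)=\Theta\xi(x).\tag{1}$$
The $L\times k$ matrix $\xi$ has independent centered Gaussian process entries with kernel $\exp(-m^2|x-\tilde x|^2)$, and the $\sigma_j^{-2}$ are independent $\mathrm{Ga}(a_\sigma,b_\sigma)$ variables. The $p\times L$ matrix $\Theta$ has the shrinkage prior of Bhattacharya and Dunson (2011),
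$$\theta_{jl}\sim \mathrm N(0,\phi_{jl}^{-1}\tau_l^{-1}),\qquad \phi_{jl}\sim\mathrm{Ga}(\gamma/2,\gamma/2),\qquad \tau_l=\upsilon_1\cdots\upsilon_l,$$
where $\upsilon_1\sim\mathrm{Ga}(a_1,1)$ and $\upsilon_l\sim\mathrm{Ga}(a_2,1)$ for $l\ge2$.

We make two additions. First, we condition the laws of $\Theta$ and the $\sigma_j^2$ on $|\theta_{jl}|\le n$ and $1/n\le\sigma_j^2\le n$. Second, we give the dictionary size and bandwidth $(L,m)$ a hyperprior $\pi$ on $\{1,\dots,p\}\times\{1,2,\dots\}$. We consider two conditions on it, for fixed $c_\pi,C_\pi>0$.

**Assumption 2.1** $\pi(L,m)\ge\exp\{-C_\pi L(p+m^q)\}$.

**Assumption 2.2** $\pi(L,m)\le\exp\{C_\pi p-c_\pi L(p+m^q)\}$.

Both hold for $\pi(L,m)\propto\exp\{-L(p+m^q)\}$. For fixed $p$, this is a discrete version of the bandwidth prior with which Gaussian process regression adapts to every smoothness (van der Vaart and van Zanten, 2009). We denote the prior by $\Pi$, the posterior by $\Pi_n$, and expectation under the truth by $E$.

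## 3. Properties of the Posterior

### 3.1 Contraction

For $s>0$ define
$$\epsilon_n(s)^2=\min\Big\{\Big(\frac pn\Big)^{\frac{2s}{2s+q}},\ \frac{pL^*}{n}+\Big(\frac{L^*}{n}\Big)^{\frac{2s}{2s+q}}\Big\},$$
and put $\nu(s)=\binom{\lceil s\rceil-1+q}{q}$ and $k_0(s)=2^q\{1+2^q\nu(s)\}r$. The smoothness that the prior is able to use is
$$\beta=\begin{cases}\alpha,&q=1,\\ \min(\alpha,3),&q\ge2.\end{cases}$$

**Theorem 2** *Let Assumptions 2.1 and 2.2 hold, and let $k\ge k_0(\beta)$. There is a constant $t$ such that*
$$\sup_{\Sigma^*\in\mathcal C}E\,\Pi_n\{d(\Sigma,\Sigma^*)>\epsilon_n(\beta)\log^tn\}\to0.$$

No eigenvalue gap, constant rank or smooth factorization is required, and the number of factors does not grow with $p$. Apart from the lower bound on $k$, the prior uses no knowledge of $\alpha$, $r$ or $L^*$. The rate also quantifies the benefit of the dictionary. For bounded $L^*$ it is of order $(p/n)^{1/2}+n^{-\beta/(2\beta+q)}$, so the dimension enters only through a parametric term.

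### 3.2 Saturation

The next result shows that the cap on $\beta$ cannot be raised.

**Theorem 3** *Let $q\ge2$, let $\alpha,r,L^*\ge3$, and let Assumption 2.1 hold. Fix any $k\ge k_0(3)$ and suppose $3k+3\le p\le n^{q/(6+q)}$. There are a constant $t$ and functions $\Sigma_n^*\in\mathcal C$, each a quadratic polynomial on $\mathcal X$, under which*
$$E\,\Pi_n\{d(\Sigma,\Sigma_n^*)\le n^{-3/(6+q)}\log^{-t}n\}\to0.$$

Informally, almost all posterior mass stays at a distance appropriate to a function with three derivatives, although the truth is a polynomial with bounded coefficients. Assumption 2.2 is not used, so heavier tails for the bandwidth do not help.

The examples are built from the matrix
$$\Omega(z)=\begin{pmatrix}z_1^2+2z_2^2&-z_1z_2&-z_1z_3\\-z_1z_2&z_2^2+2z_3^2&-z_2z_3\\-z_1z_3&-z_2z_3&z_3^2+2z_1^2\end{pmatrix}.$$
Choi (1975) proved that $\Omega(z)$ is positive semidefinite for all $z\in\mathbb R^3$, but is not $G(z)G(z)'$ for any matrix $G$ linear in $z$. We set
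$$\Omega_\delta(x)=\Omega(x_1-\tfrac12,\,x_2-\tfrac12,\,\delta).$$

**Remark 4** *Saturation is a consequence of dimension reduction. If $k\ge p$, one can move half of $\Sigma_0^*$ into the factor part, which then has a $C^\alpha$ square root. When $k$ is small relative to $p$, there are too few factors to do this.*

### 3.3 Minimax Rate and a Rectified Prior

For a symmetric matrix $A$, let $A_+$ be obtained by setting its negative eigenvalues to zero. The *rectified prior* replaces $\Lambda\Lambda'$ in (1) by
$$(\Lambda_1\Lambda_2'+\Lambda_2\Lambda_1')_+,\qquad\Lambda_i=\Theta\xi_i,$$
where $\xi_1,\xi_2$ are independent copies of $\xi$ given $(L,m)$. This matrix still has rank at most $k$.

**Theorem 5** *Let $q\ge1$ and $\alpha>0$ be arbitrary.*

*(i) If $L^*\ge2$, every estimator $\hat\Sigma$ satisfies $\sup_{\Sigma^*\in\mathcal C}P\{d(\hat\Sigma,\Sigma^*)\ge c\,\epsilon_n(\alpha)\}\ge c$.*

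*(ii) For the rectified prior, Theorem 2 holds with $\alpha$ in place of $\beta$.*

Thus $\epsilon_n(\alpha)$ is the minimax rate up to logarithms. For $r\ge3$, bounded $L^*\ge3$ and $3k+3\le p\le n$, Theorems 2, 3 and 5 together show that the worst-case rate of the prior (1) is, up to logarithms, exactly
$$(p/n)^{1/2}+n^{-\beta/(2\beta+q)}.$$

### 3.4 Approximation by Band-Limited Loadings

A Gaussian process of bandwidth $m$ behaves much like a function with frequencies of order at most $m$. To cover both kinds of function, define
$$\|\Lambda\|_{[N]}=\sup_{\mu}\sup_{x\in\mathcal X}\frac{\|\partial^\mu\Lambda(x)\|}{N^{|\mu|}\mu!},$$
where $\mu$ ranges over multi-indices. If the Fourier transform of $\Lambda$ is supported in $\{|\omega|\le N\}$, Bernstein's inequality gives $\|\Lambda\|_{[N]}\le\sup_{\mathbb R^q}\|\Lambda\|$.

**Theorem 6** *(i) Let $S$ be as in Definition 1 and let $N\ge2$. There is a $p\times k_0(\beta)$ matrix function $\Lambda$, with Fourier transform supported in $\{|\omega|\le N\}$ and with $L^2(\mathbb R^q)$ and $L^\infty(\mathbb R^q)$ norms at most $C$, such that*
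$$\|S-\Lambda\Lambda'\|_{L^2(\mathcal X)}\le CN^{-\beta}(\log N)^{5\beta+3r/2}.$$
*Its columns take values in one subspace of dimension at most $\min(L^*,CN^q)$.*

*(ii) Let $q\ge2$, $t>0$ and $\delta=N^{-1}\log^{-9}N$. For all large $N$, every three-row matrix function with $\|\Lambda\|_{[N]}\le N^t$ satisfies*
$$d(\Lambda\Lambda',\Omega_\delta)\ge c\,\delta^3.$$
*Here $c$ and the threshold on $N$ depend only on $t$ and $q$, and not on the number of columns.*

Intuitively, loadings of bandwidth $N$ are nearly affine at scales below $1/N$. Choi's theorem then forces an error of size $\delta^2$ on a tube of volume $\delta^2$, which has $L^2$ norm $\delta^3$. Part (i) says that no smooth covariance function does substantially worse.

## 4. Discussion

When time is the only predictor, placing Gaussian processes on the loadings costs at most logarithmic factors, even for large $p$. With two or more predictors, the same construction exploits three derivatives and, in the worst case, no more. The rectified prior removes this limit but gives up conjugate Gibbs updates. Whether a conjugate low-rank prior can do the same, perhaps through locally varying bandwidths, remains open.

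Our results concern a zero mean, complete observations and a low-rank part of bounded size. The truths in Theorem 3 depend on $n$, as is usual in worst-case analysis, and have rank three. We have not determined the thresholds for ranks one and two, nor tried to optimize $k_0$ or the logarithmic factors.

## Appendix A: Proof of Theorem 6

The plan for part (i) is to split off exact squares by Schur complements, and then factor the remainder along lines. The decomposition into regions adapted to the size of a nonnegative function follows Fefferman and Phong (1978). Schur complements are used for matrix functions by Korobenko and Sawyer (2021). The new ingredient is Lemma 8.

Let $B$ be the closed unit ball of $\mathbb R^q$, and let $F:B\to\mathcal P_{p,r}$ be continuous. Call a unit vector $u$ a *stable pivot* for $F$ if
$$\inf_Bu'Fu>\tfrac12\sup_B\|F\|_{\rm op}.$$
The Schur complement $\Phi_uF=F-Fuu'F/(u'Fu)$ then takes values in $\mathcal P_{p,r-1}$.

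Let $D_0(F)$ be the infimum of $\sup_B\|F-F^\circ\|$ over hyperplanes $V\subset\mathbb R^q$ and functions $F^\circ$ that are affine on each translate of $V$. Define the *defect* $D(F)$ as the infimum of $D_0(F_j)$ over all sequences $F_0=F$, $F_i=\Phi_{u_i}F_{i-1}$, $i\le j$, of stable pivots. Here $0\le j\le r$.

The defect is positively homogeneous and satisfies $D(F)\le D(\Phi_uF)$ for a stable pivot $u$. It is upper semicontinuous under uniform convergence, so the integrands below are measurable. When $q=1$ it is zero. Throughout, $\nu=\nu(\beta)$ and $b=q^{-1/2}$.

**Lemma 7** *Let $S$ be as in Definition 1, $0<h\le1/2$ and $F(z)=S(x+hz)$. There is a matrix polynomial $G$ of degree at most $C\log(1/h)$, with $(1+2^q\nu)r$ columns, such that on $(b/2)B$*
$$\|G\|\le C,\qquad\|F-GG'\|\le C\{D(F)+h^\beta\}.$$
*Its columns lie in the sum of the ranges of $\nu$ values of $S$.*

**Proof** Put $\eta=h^\beta$. Let $P$ interpolate $F$ at $\nu$ fixed nodes in $B$ that are unisolvent for degree $\lceil\beta\rceil-1$. Then $\|F-P\|\le C\eta$ on $B$. Let the columns of $U$ be an orthonormal basis for the sum of the ranges of $F$ at the nodes. There are at most $\nu r$ of them. For a suitable $C$, the polynomial $T_0=P+C\eta UU'$ is positive semidefinite on $B$. All matrices constructed below have range in that of $U$.

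Choose stable pivots $u_1,\dots,u_j$ and a hyperplane $V$ attaining $D(F)$ to within $\eta$. We apply the same pivots to $T_0$, maintaining on $B$ that
$$T_i=Q_i/w_i\succeq0,\qquad\|T_i-F_i\|\le C_i\eta,\qquad c\le w_i\le C,$$
where $Q_i$ and $w_i$ are bounded polynomials of bounded degree. Initially $w_0=1$.

For $i<j$, let $u=u_{i+1}$ and $\lambda=\sup_B\|F_i\|_{\rm op}$. If $\lambda\le4C_i\eta$, we stop and discard $T_i$, at a cost $C\eta$. Otherwise $\lambda/4\le u'T_iu\le\|T_i\|_{\rm op}\le2\lambda$. Set
$$g_i=\lambda^{-1/2}Q_iu,\qquad w_{i+1}=\frac{u'Q_iu}{\lambda}\,w_i,\qquad Q_{i+1}=\frac{u'Q_iu}{\lambda}\,Q_i-g_ig_i'.$$
Then $g_i$ is bounded, $T_{i+1}=\Phi_uT_i$ and $T_i=T_{i+1}+g_ig_i'/w_{i+1}$. The derivative of $\Phi_u$ at $A$ is $\Delta\mapsto(I-vu')\Delta(I-uv')$, where $v=Au/(u'Au)$. Since $|v|\le8$ on the segment from $F_i$ to $T_i$, we may take $C_{i+1}=81C_i$. Each step contributes the column $w_{i+1}^{-1/2}g_i$.

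If all $j$ steps are completed, rotate coordinates so that $z=(t,y)$ and $V=\{t=0\}$. Let $\ell_v(y)$ be the multilinear interpolation weights at the vertices $v\in\{-b,b\}^{q-1}$. They reproduce affine functions of $y$. Hence, on $[-b,b]^q\subset B$,
$$\Big\|T_j(t,y)-\sum_v\frac{\ell_v(y)}{w_j(t,v)}Q_j(t,v)\Big\|\le C\{D(F)+\eta\}.$$

The matrix Fejér–Riesz theorem (Rosenblum, 1968) states that a positive semidefinite trigonometric matrix polynomial equals $\Gamma(e^{i\varphi})\Gamma(e^{i\varphi})^*$ for a square complex matrix polynomial $\Gamma$ of no greater degree. Apply it to $U'Q_j(b\cos\varphi,v)U$ to obtain $\Gamma_v$, whose coefficients are bounded by Parseval's identity. Substitute $e^{i\varphi}=t/b+i(1-t^2/b^2)^{1/2}$. The term indexed by $v$ then has the real factor
$$\ell_v(y)^{1/2}\,w_j(t,v)^{-1/2}\,U\,(\mathrm{Re}\,\Gamma_v,\ \mathrm{Im}\,\Gamma_v).$$

We have used at most $r+2^q\nu r$ columns. Each is obtained by boundedly many sums and products from bounded polynomials of bounded degree and functions $w^{\pm1/2}$. Here each $w$ is a scalar polynomial of bounded degree with $c\le w\le C$ on $(b/2)B$. Truncating the binomial series in $1-w/C$ after $O(\log(1/\eta))$ terms changes the columns by $O(\eta)$ and gives $G$. ∎

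The next lemma is needed only for $H=hI$, but its induction requires general $H$.

**Lemma 8** *Let $q\ge2$ and $2<\beta\le3$, and let $S:\mathbb R^q\to\mathcal P_{p,r}$ satisfy $\|S\|_{C^\beta}\le1$. Let $H$ be an invertible $q\times q$ matrix with singular values $1\ge h_1\ge h_2\ge\cdots$. Then*
$$\int_BD\big(S(x+H\,\cdot\,)\big)^2dx\le C(h_1h_2)^\beta\log^{3r}(e/h_1).$$

**Proof** We use induction on $r$, the case $r=0$ being trivial.

*Step 1: adapted ellipsoids.* Put $f=\mathrm{tr}\,S\ge\|S\|$. Derivatives of $S$ of order at most two are limits of finite differences, and so have rank at most $4r$. Hence $\|f\|_{C^\beta}\le C$, and
$$f(x+y)+f(x-y)=2f(x)+y'\nabla^2f(x)y+O(|y|^\beta).\tag{2}$$
For $\rho>0$ define
$$M(x,\rho)=\{\nabla^2f(x)\}_++\rho^{\beta-2}I,\qquad A(x,\rho)=\rho^{\beta/2}M(x,\rho)^{-1/2}\preceq\rho I.$$
If $f(x)\le\rho^\beta$, then (2) and $f\ge0$ give
$$\nabla^2f(x)\succeq M(x,\rho)-C_1\rho^{\beta-2}I,\qquad f\le C\rho^\beta\ \text{ on }x+A(x,\rho)B.\tag{3}$$
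The positive part is the projection onto a convex cone and is therefore 1-Lipschitz. It follows that $M(x,\rho)$ and $M(y,\tilde\rho)$ are comparable as quadratic forms whenever $|x-y|\le C\rho$ and $\tilde\rho\asymp\rho$.

Still assuming $f(x)\le\rho^\beta$, put $\tilde S(z)=\rho^{-\beta}S(x+A(x,\rho)z)$. On $B$, this function is bounded by (3), and its second derivatives have bounded Hölder seminorm because $A\preceq\rho I$. By interpolation, $\|\tilde S\|_{C^\beta(B)}\le C$.

If $f(x)=\rho^\beta$, then $\|\tilde S(0)\|_{\rm op}\ge1/r$. We can therefore fix a constant $a\in(0,1/3)$ such that, in this case, a leading eigenvector $u$ of $\tilde S(0)$ satisfies
$$\inf_{3aB}u'\tilde Su>\tfrac12\sup_{3aB}\|\tilde S\|_{\rm op}.\tag{4}$$

*Step 2: the estimate on one ellipsoid.* For $x\in B$, let $\rho(x)$ be the least $\rho$ such that
$$f(x)\le\rho^\beta\qquad\text{and}\qquad\|A(x,\rho)^{-1}H\|_{\rm op}\le a.$$
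The last norm decreases continuously from $\infty$ to $0$ as $\rho$ grows. Thus one of the two conditions holds with equality, and $h_1\le\rho(x)\le C$.

Write $M_x,A_x$ for the matrices at $\rho=\rho(x)$. Denote the two largest eigenvalues of $M_x$ by $\rho_1(x)^{\beta-2}$ and $\rho_2(x)^{\beta-2}$. Then
$$h_1\le\rho\le\rho_2\le\rho_1\le C,\qquad J:=(\rho_1\rho_2/\rho^2)^{\beta/2}\ge1.$$
Let $\tilde H=a^{-1}A_x^{-1}H$, with singular values $\tilde h_i$. The product of the two largest singular values is submultiplicative, so
$$ch_1\le\tilde h_1\le1,\qquad\rho^{2\beta}(\tilde h_1\tilde h_2)^\beta\le CJ^{\beta-2}(h_1h_2)^\beta.\tag{5}$$

We claim that the ellipsoid $\mathcal E_x=x+aA_xB$ satisfies
$$\int_{\mathcal E_x}D\big(S(y+H\,\cdot\,)\big)^2dy\le C\,|\mathcal E_x|\,J^{\beta-2}(h_1h_2)^\beta\log^{3r-3}(e/h_1).\tag{6}$$
For $y=x+aA_xw$ we have $S(y+Hz)=\rho^\beta\tilde S(a(w+\tilde Hz))$.

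Suppose first that $f(x)=\rho^\beta$. By (4), $u$ is a stable pivot for this function of $z$, for every $w\in B$. Multiply $(\Phi_u\tilde S)(a\,\cdot\,)$ by a smooth nonnegative cutoff equal to one on $2B$ and supported in the interior of $3B$. The product takes values in $\mathcal P_{p,r-1}$ and has bounded $C^\beta$ norm. The induction hypothesis with $\tilde H$, followed by (5), gives (6).

Otherwise $\tilde h_1=1$. Take $V$ orthogonal to a leading right singular vector of $\tilde H$. Linearizing along $V$ gives $D\le D_0\le C\rho^\beta\tilde h_2^2$. Since $\tilde h_2^4\le(\tilde h_1\tilde h_2)^\beta$, (5) again gives (6).

*Step 3: sublevel sets.* Partition $B$ according to the dyadic sizes of $\rho(x),\rho_1(x),\rho_2(x)$. There are at most $C\log^3(e/h_1)$ classes. Fix a class $Z$. From now on, $\rho,\rho_1,\rho_2$ denote the suprema over $Z$, and $J$ is formed from them.

There is a constant $\vartheta\in(0,1)$ such that, for $x\in Z$, $i\in\{1,2\}$ and $t\ge\rho^\beta$,
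$$\big|\{f\le t\}\cap(x+\vartheta\rho_iB)\big|\le C\rho_i^{q-i}\prod_{j\le i}\big(t/\rho_j^{\beta-2}\big)^{1/2}.\tag{7}$$
To see this, let $V_i$ be the span of the $i$ leading eigenvectors of $M_x$. For small $\vartheta$, (3) and Hölder continuity show that, throughout the ball, $\nabla^2f\succeq M_x/2-C_1\rho^{\beta-2}I$ as forms on $V_i$. If $\rho_i/\rho$ exceeds a large constant, this is at least $M_x/4$. If not, adding $C_1\rho^{\beta-2}|\cdot-x|^2$ to $f$ gives the same lower bound and increases $f$ by at most $Ct$ on the ball.

In either case, take two points $y,\tilde y$ of the sublevel set in one translate of $V_i$. Convexity and nonnegativity at their midpoint give $(y-\tilde y)'M_x(y-\tilde y)\le Ct$. Fubini's theorem now yields (7).

*Step 4: covering.* Let $Z_i$ be a maximal $\vartheta\rho_i/2$-separated subset of $Z$. Then $\#Z_1\le C\rho_1^{-q}$.

The ellipsoids $x+(\vartheta/5)A(x,\rho_2)B$, $x\in Z_2$, are disjoint, and each has volume at least $c\rho_2^{q-1}(\rho_2^\beta/\rho_1^{\beta-2})^{1/2}$. By (3), they lie in $\{f\le C\rho_2^\beta\}\cap(Z_1+\vartheta\rho_1B)$. Thus (7) with $i=1$ gives
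$$\#Z_2\le C\rho_1^{-1}\rho_2^{1-q}.$$

Next choose a maximal disjoint family of ellipsoids $x+a_0A_xB$ with $x\in Z$, where $a_0\le\vartheta/2$ is a small constant. Two such ellipsoids that intersect have comparable shapes, by Step 1. For small $a_0$, the corresponding $\mathcal E_x$ therefore cover $Z$. The disjoint family lies in $\{f\le C\rho^\beta\}\cap(Z_2+\vartheta\rho_2B)$, so (7) with $i=2$ gives
$$\sum_x|\mathcal E_x|\le C\rho_1^{-1}\rho_2^{1-q}\cdot\rho_2^{q-2}\rho^\beta(\rho_1\rho_2)^{1-\beta/2}=C/J.$$

By (6), the class contributes at most $CJ^{\beta-3}(h_1h_2)^\beta\log^{3r-3}(e/h_1)$ to the integral. Since $J\ge1$ and $\beta\le3$, summing over the classes completes the induction. ∎

**Proof of Theorem 6(i)** For bounded $N$ take $\Lambda=0$. Otherwise put $h=N^{-1}\log^5N$. Over any fixed bounded set,
$$\int D\big(S(x+h\,\cdot\,)\big)^2dx\le Ch^{2\beta}\log^{3r}N.\tag{8}$$
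Indeed, $D=0$ if $q=1$, Taylor's theorem gives $D\le Ch^\beta$ if $\beta\le2$, and Lemma 8 covers the remaining case.

Take a standard Gevrey partition of unity: a function $\chi$ supported in $[-1,1]^q$ with $\sum_{j\in\mathbb Z^q}\chi(x-j)^2=1$ and $|\partial^\mu\chi|\le C^{|\mu|+1}(|\mu|!)^2$. Put $\ell=h/(4q)$ and $\chi_j(x)=\chi(x/\ell-j)$. Retain the $O(h^{-q})$ indices for which the support of $\chi_j$ meets $\mathcal X$.

In each cell $\ell(j+[-\frac12,\frac12]^q)$, choose a point $x_j$ where the integrand of (8) is at most its average over the cell. Let $G_j$ be the polynomial of Lemma 7 at $x_j$. The support of $\chi_j$ lies in $x_j+(bh/2)B$. Form $\Lambda_0$ by concatenating the $2^q$ blocks
$$\sum_{j\equiv e\ (\mathrm{mod}\ 2)}\chi_j(x)\,G_j\{(x-x_j)/h\},\qquad e\in\{0,1\}^q.$$
Within a block, at most one term is nonzero at any point. Hence $\Lambda_0\Lambda_0'=\sum_j\chi_j^2G_jG_j'$, and
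$$\|S-\Lambda_0\Lambda_0'\|_{L^2(\mathcal X)}\le Ch^\beta\log^{3r/2}N.$$
The function $\Lambda_0$ is bounded and has bounded support. Its columns lie in a subspace of dimension at most $\min(L^*,Ch^{-q})$.

Markov's inequality for polynomials and Leibniz's rule give $\|\partial_i^s\Lambda_0\|\le C(Ch^{-1}\log^2N)^s(s!)^2$ for all $s$. Integrating by parts and optimizing over $s$ yields
$$\|\hat\Lambda_0(\omega)\|\le C\exp\{-c(h|\omega|)^{1/2}/\log N\}.$$
The integral of this bound over $|\omega|>N$ decays faster than every power of $N$. Restricting the Fourier transform of $\Lambda_0$ to $|\omega|\le N$ therefore gives the required $\Lambda$. ∎

**Proof of Theorem 6(ii)** Suppose that $d(\Lambda\Lambda',\Omega_\delta)=o(\delta^3)$ along a sequence $N\to\infty$. By Fubini's theorem, we may fix $x_3,\dots,x_q$ so that the integral over $(x_1,x_2)$ in the definition of $d^2$ is $o(\delta^6)$.

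Substitute $x_i=\frac12+\delta z_i$ for $i=1,2$, and put $K=1/(4N\delta)$ and $s=\lceil\log^2N\rceil$. Note that $s^4/K\to0$. Let $G(z)$ be the Taylor polynomial of degree $s$ of $\Lambda/\delta$ at $z=0$. On $[-K,K]^2$ its error is at most $\delta^{-1}N^t(s+2)4^{-s-1}$, which decays faster than every power of $N$. By homogeneity of $\Omega$,
$$\int_{[-K,K]^2}\min\{1,\|G(z)G(z)'-\Omega(z_1,z_2,1)\|^2\}\,dz\to0.\tag{9}$$

Let $W$ be the maximum of $\|G\|$ on this square. Markov's inequality gives $\|\nabla G\|\le Cs^2W/K$, so $\|G\|\ge W/2$ on a set of area at least $cK^2/s^4\to\infty$. By (9), this set contains a point where $\|GG'-\Omega\|\le1$. Taking traces there gives $W\le CK$. A second use of Markov's inequality gives $\|\nabla^2G\|\le Cs^4/K\to0$.

Thus $G=G_0+z_1G_1+z_2G_2+o(1)$ uniformly on $[-1,1]^2$. By (9), $\|G\|$ is bounded on a subset of this square whose area tends to $4$, so the $\|G_i\|$ are bounded. The $9\times9$ Gram matrix of their rows converges along a subsequence. Its limit is the Gram matrix of the rows of three $3\times9$ matrices $G_i^*$. By (9) and homogeneity, $z_3G_0^*+z_1G_1^*+z_2G_2^*$ is then a linear factor of $\Omega(z)$, contradicting Choi's theorem. ∎

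## Appendix B: Proofs of Theorems 2, 3 and 5

We begin with three standard facts.

*Hellinger distance.* If $\lambda_j$ are the eigenvalues of $\Sigma_1^{-1}\Sigma_2$, the Hellinger affinity of the two centered normal laws is $\prod_j\{2\lambda_j^{1/2}/(1+\lambda_j)\}^{1/2}$. Their squared Hellinger distance is therefore within absolute constant factors of
$$\min\{1,\|\Sigma_1^{-1/2}(\Sigma_2-\Sigma_1)\Sigma_1^{-1/2}\|^2\}.\tag{10}$$

*Posterior bounds.* Let $\mathcal K(\epsilon)$ be the set of $\Sigma$ for which the log likelihood ratio of $\Sigma^*$ to $\Sigma$, for one observation, has first and second moments at most $\epsilon^2$ under the truth. Suppose $\Pi\{\mathcal K(\epsilon)\}\ge e^{-n\epsilon^2}$. Lemma 8.1 of Ghosal et al. (2000) gives, for every measurable set $\mathcal A$,
$$E\,\Pi_n(\mathcal A)\le e^{3n\epsilon^2}\Pi(\mathcal A)+1/(n\epsilon^2).\tag{11}$$
Suppose also that $\mathcal F$ is covered by $e^{n\bar\epsilon^2}$ Hellinger balls of radius $\bar\epsilon\ge\epsilon$. The tests in their Theorem 7.1 then show that the part of $\mathcal F$ at Hellinger distance more than $C\bar\epsilon$ from the truth has expected posterior mass at most $C/(n\epsilon^2)$.

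*Sample paths.* A dictionary element $g$ of bandwidth $m$ satisfies $E|\partial^\mu g(x)|^2\le(2m)^{2|\mu|}\mu!$, by its spectral representation. Also, $\sup_{\mathcal X}|g|\le\sum_{e\in\{0,1\}^q}\int_{\mathcal X}|\partial^eg|$. Applying this inequality to each derivative and summing over $\mu$ gives $E\|g\|_{[m]}\le Cm^q$. By Gaussian concentration, for $m^q\le Cn$ and large $n$,
$$P(\|g\|_{[m]}>n^3)\le e^{-n^3}.\tag{12}$$

**Lemma 9** *Let Assumption 2.1 hold and let $k\ge k_0(\beta)$. There is a constant $t_1$ such that $\epsilon=\epsilon_n(\beta)\log^{t_1}n$ satisfies $\Pi\{\mathcal K(\epsilon)\}\ge e^{-n\epsilon^2}$ for large $n$, uniformly over $\mathcal C$.*

**Proof** Take $\Lambda^*$ from Theorem 6(i), padded with zero columns. Write $\Lambda^*=\Theta^*\xi^*$, where $\Theta^*$ has $L$ orthonormal columns and $1\le L\le\min(L^*,CN^q)$. Since $L\le p$,
$$L(p+N^q)\le\min\{CpN^q,\ L^*(p+N^q)\}.$$
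Choosing the integer $N\ge2$ of order $(n/p)^{1/(2\beta+q)}$ or $(n/L^*)^{1/(2\beta+q)}$, whichever is better, gives
$$N^{-2\beta}+L(p+N^q)/n\le C\epsilon_n(\beta)^2.\tag{13}$$

Consider the event that the dictionary size is $L$, that $m=N$, and that every entry of $\Theta,\xi,\Sigma_0$ is uniformly within $n^{-3}$ of the corresponding entry of $\Theta^*,\xi^*,\Sigma_0^*$. By restricting to $\upsilon_l\in[1,1+1/L]$ and $\phi_{jl}\in[1,2]$, we see that the conditions on $\Theta$ and $\Sigma_0$ have probability at least $\exp(-CpL\log n)$. Truncating their priors only increases this probability.

The spectral density of the dictionary is at least $cN^{-q}$ on $|\omega|\le N$. Each entry of $\xi^*$ therefore has squared reproducing kernel norm at most $CN^q$. Lemma 4.6 of van der Vaart and van Zanten (2009) states that, for small $\eta$,
$$-\log P(\sup\nolimits_{\mathcal X}|g|\le\eta)\le CN^q\log^{q+1}(N/\eta).$$
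By the Cameron–Martin inequality and Assumption 2.1, our event has probability at least $\exp\{-CL(p+N^q)\log^{q+1}n\}$.

On this event, $\|\Sigma-\Lambda^*\Lambda^{*\prime}-\Sigma_0^*\|\le Cn^{-2}$. Moreover, $\Sigma,\Sigma^*\succeq cI$ and $\|\Sigma-\Sigma^*\|\le C$ on $\mathcal X$. Both moments of the log likelihood ratio are thus at most $C\|\Sigma-\Sigma^*\|_{L^2(\mathcal X)}^2$. Theorem 6(i) and (13) complete the proof. ∎

**Proof of Theorem 2** Take $\epsilon$ from Lemma 9, and note that $n\epsilon^2\ge\max\{p,n^{q/(2\beta+q)}\}$. As $d\le1$, we may assume $\epsilon\le1$. Let $\mathcal F$ be the event that $L(p+m^q)\le C_2n\epsilon^2$ and that every entry $g$ of $\xi$ has $\|g\|_{[m]}\le n^3$. For large $C_2$, Assumption 2.2 and (12) give $\Pi(\mathcal F^c)\le e^{-4n\epsilon^2}$. By (11), $E\,\Pi_n(\mathcal F^c)\to0$.

On $\mathcal F$, all parameters and $\Sigma^{-1}$ are bounded by powers of $n$. By (10), approximating each parameter to within $n^{-C}$ gives Hellinger accuracy $1/n$. A function with $\|g\|_{[m]}\le n^3$ is approximated to this accuracy by Taylor polynomials of degree $O(\log n)$ on $(2m)^q$ equal cubes.

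Discretize the Taylor coefficients, $\Theta$ and $\Sigma_0$, and take the union over the admissible $(L,m)$. The logarithm of the resulting covering number is at most $Cn\epsilon^2\log^{q+1}n$. The posterior bound therefore applies with $\bar\epsilon=C\epsilon\log^{(q+1)/2}n$, and (10) converts Hellinger distance to $d$. ∎

**Proof of Theorem 3** Following the approach of Castillo (2008), we show that a small ball has too little prior mass to receive posterior mass.

Take $\epsilon$ from Lemma 9 for the subclass with $L^*=3$. Then $n\epsilon^2\asymp n^{q/(6+q)}\log^{2t_1}n$. Put
$$N=\lceil C_3(n\epsilon^2)^{1/q}\rceil,\qquad\delta=N^{-1}\log^{-9}N,\qquad\zeta=c_3\delta^3,$$
where $C_3$ is large and $c_3$ is small. On $\mathcal X$, define
$$\Sigma_n^*=I_p+S,\qquad S=b_0\,(\mathbf 1_{k+1}\mathbf 1_{k+1}'\otimes\Omega_\delta)\oplus0.$$
Extend $S$ to $\mathbb R^q$ with a smooth cutoff. For a small constant $b_0$, this truth belongs to the subclass. By (11), it suffices to show that for every value of $(L,m,\Theta,\Sigma_0)$,
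$$\Pi\{d(\Sigma,\Sigma_n^*)\le\zeta\mid L,m,\Theta,\Sigma_0\}\le e^{-4n\epsilon^2}.\tag{14}$$

*Case 1: $m\le N$.* By (12), outside an event of probability at most $pke^{-n^3}$, we have $\|\Lambda\|_{[N]}\le n^C$, which is at most a fixed power of $N$. Suppose that this bound holds and that $d(\Sigma,\Sigma_n^*)\le\zeta$.

At some point $x_0$ we have $\|\Sigma(x_0)-\Sigma_n^*(x_0)\|\le\zeta$. The diagonal matrix $\Delta=I-\Sigma_0$ therefore satisfies
$$\Delta\preceq\Lambda(x_0)\Lambda(x_0)'+\zeta I,$$
so at most $k$ of its entries exceed $\zeta$. One of the first $k+1$ diagonal $3\times3$ blocks, indexed by $\mathcal I$, contains none of these entries. Let $\Lambda_{\mathcal I}$ consist of the corresponding rows, and set
$$\tilde\Lambda=b_0^{-1/2}\big(\Lambda_{\mathcal I},\ (\zeta I_3-\Delta_{\mathcal I})^{1/2}\big).$$
Then
$$b_0(\tilde\Lambda\tilde\Lambda'-\Omega_\delta)=(\Sigma-\Sigma_n^*)_{\mathcal I}+\zeta I_3,$$
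so $d(\tilde\Lambda\tilde\Lambda',\Omega_\delta)\le C\zeta$. The norm $\|\tilde\Lambda\|_{[N]}$ is at most a fixed power of $N$. For small $c_3$ this contradicts Theorem 6(ii), proving (14).

*Case 2: $m>N$.* We have $\Sigma_{11}(x)=v|g(x)|^2+\sigma_1^2$, where $v=\sum_l\theta_{1l}^2$ and $g$ consists of $k$ independent Gaussian processes with the dictionary kernel. Put $\tau(x)=\Sigma_{n,11}^*(x)-\sigma_1^2$. There is a constant $c_4>0$, independent of $\sigma_1$, such that $\{x\in\mathcal X:|\tau(x)|<c_4\}$ has measure at most $1/8$.

Call $x$ a *match* if $|\tau(x)|\ge c_4$ and $\big|v|g(x)|^2-\tau(x)\big|\le3\zeta$. If $d(\Sigma,\Sigma_n^*)\le\zeta$, Chebyshev's inequality shows that the matches have measure at least $3/4$. A match confines $\log|g(x)|^2$ to a fixed interval of length $C\zeta$.

Take a regular grid of $n_0=\lfloor c_5N\rfloor^q$ points in $\mathcal X$, shifted uniformly within its cells. If the matches have measure at least $3/4$, then with probability at least $1/2$ over the shift, at least half of the grid points are matches.

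Now fix the shift. For small $c_5$, the covariance matrix of each component of $g$ on the grid has off-diagonal row sums at most $1/2$. Its spectrum thus lies in $[1/2,2]$. The joint density of $g$ on the grid is consequently at most $2^{kn_0}$ times that of independent $\mathrm N(0,2)$ variables. Under the latter law, each point is a match with probability at most $C\zeta$, because $\log\chi_k^2$ has a bounded density. The probability in (14) is therefore at most
$$2\cdot2^{kn_0}\,2^{n_0}(C\zeta)^{n_0/2}\le e^{-n_0}$$
for large $n$. Choosing $C_3$ so that $n_0\ge4n\epsilon^2$ proves (14).

Finally, $\zeta\ge n^{-3/(6+q)}\log^{-t}n$ for some $t$. ∎

**Proof of Theorem 5** (i) Choose integers $1\le s\le p-1$ and $N\ge1$ with $\min(s,N^q)\le L^*-1$ and $sN^q/n\le N^{-2\alpha}$. Put $\tau^2=c_6sN^q/n$. Let $\psi$ be a nonzero smooth function supported in $(0,1)^q$, and consider
$$\Sigma_v=I+b_0\lambda_v\lambda_v',\qquad\lambda_v(x)=e_1+\tau\sum_{j\in\{0,\dots,N-1\}^q}\psi(Nx-j)\,v_j.$$
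Each $v_j$ has entries $\pm s^{-1/2}$ in coordinates $2,\dots,s+1$ and zeros elsewhere. For small $b_0$, all these functions belong to $\mathcal C$.

Changing one sign gives a Kullback–Leibler divergence between the samples of at most $Cn\tau^2/(sN^q)=Cc_6$. Comparing first columns shows that $d(\Sigma_v,\Sigma_{\tilde v})^2$ is at least $c\tau^2$ times the fraction of differing signs.

Given an estimator, select the nearest $\Sigma_v$. For small $c_6$, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) shows that, under some truth in the family, the expected fraction of wrong signs is at least $1/4$. This fraction then exceeds $1/8$ with probability at least $1/8$. On that event, the estimator has loss at least $c\tau$.

Now make the two choices
$$s=L^*-1,\qquad N=\big\lfloor(n/s)^{1/(2\alpha+q)}\big\rfloor,$$
$$s=p-1,\qquad N=\big\lfloor\min\{(L^*-1)^{1/q},(n/p)^{1/(2\alpha+q)}\}\big\rfloor.$$
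They give $\tau^2\asymp(L^*/n)^{2\alpha/(2\alpha+q)}$ and $\tau^2\asymp\min\{pL^*/n,(p/n)^{2\alpha/(2\alpha+q)}\}$, respectively. The larger is at least $c\,\epsilon_n(\alpha)^2$.

(ii) Construct $P$ and $U$ as in the first paragraph of the proof of Lemma 7, with $\alpha$ in place of $\beta$. The polynomials $G^{(1)}=U/2$ and $G^{(2)}=PU$ satisfy
$$G^{(1)}G^{(2)\prime}+G^{(2)}G^{(1)\prime}=P=F+O(h^\alpha).$$
Glue each family and truncate its Fourier transform as in the proof of Theorem 6(i). This gives $\Lambda_1^*,\Lambda_2^*$ with the same norm and subspace bounds, such that $\Lambda_1^*\Lambda_2^{*\prime}+\Lambda_2^*\Lambda_1^{*\prime}$ is within $CN^{-\alpha}\log^{5\alpha}N$ of $S$ on $\mathcal X$.

The positive part is 1-Lipschitz and fixes $S$. It therefore preserves both this approximation and the perturbation bounds used in Lemma 9 and Theorem 2. Those proofs now apply with $2k$ dictionary columns and with $\alpha$ in place of $\beta$. ∎
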